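# The Number of Hyperarcs in Minimum Cost Vehicle Rotation Plans

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vehicle rotation plan is regular if it repeats its connections from day to day, that is, if few hyperarcs describe it. We ask how much regularity can be guaranteed without raising the cost. The setting is the basic cyclic model with one vehicle type, no maintenance, and costs for vehicles and deadhead trips. Every feasible timetable with $n$ trains, $m$ stations, and arbitrary operating days in a period of $d$ days has a minimum cost plan with $O(n\min\{d,\sqrt{md\log(2nd)}\})$ hyperarcs. This is best possible for $2\le m\le n^{1-\varepsilon}$ and fixed $\varepsilon>0$. For timetables without deadheads, we determine the worst case up to a constant factor for every number of spare vehicles. For long periods, we also find the asymptotically exact number of arrivals that guarantees a repeated connection at a station with equally many arriving and departing trains.

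## 1 Introduction

A vehicle rotation plan tells the vehicle of each trip which trip to serve next. Railways prefer plans that connect the same trains in the same way on many days. Borndörfer and Heismann [2] model this preference by merging such connections into a hyperarc, which earns a bonus. The fewer hyperarcs a plan needs, the more regular it is.

If all trains run daily, some optimal plan has one hyperarc per train, see [4, 11] for the case of minimum fleet size. If trains have their own operating days, the obvious bound is one hyperarc per trip. We ask where the truth lies: *how many hyperarcs can the most regular among the minimum cost plans need?*

For $n$ trains, $d$ days, and $2\le m\le n^{1-\varepsilon}$ stations, the answer in the basic model of Section 2 is
$$\Theta_\varepsilon\Big(n\min\Big\{d,\sqrt{md\log(nd)}\Big\}\Big).$$
Theorem 5.1 gives bounds for all $2\le m\le n$. If deadheads are not allowed and $r$ vehicles beyond the minimum may be used, the answer for all $n\ge2$, $d\ge1$, and $r\ge0$ is
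$$\Theta\Big(n\min\Big\{d,\sqrt{d\log\big(2+n\sqrt d/(r+1)\big)}\Big\}\Big),$$
see Theorem 5.2. Thus the calendar alone can force order $\sqrt d$ hyperarcs per train, and insisting on the smallest fleet causes the logarithm. Theorem 4.4 adds a threshold with exact leading constant for a single station. The upper bounds are informative for long periods. For the standard week, we give a small timetable whose optimal plans have no regularity at all.

Earlier work treats the complexity and the relaxations of the hyperassignment problem [2, 3], and methods for computing regular or similar schedules [1, 10]. We know of no previous worst-case bound for arbitrary operating days other than the obvious one. The nearest questions in graph theory ask for few edges that preserve many shortest paths [5] or, approximately, many matchings [9]. Our proofs use the classical deficit function of a station, see [8], and count differences in the spirit of Erdős and Turán [6].

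## 2 Notions on Timetables and Yards

We first fix the model, which is that of [2] with an arbitrary period and explicit costs.

**Definition 2.1 (Timetable).** Time is measured in days on the circle $\mathbb R/d\mathbb Z$, where $d$ is a positive integer. A *timetable* consists of stations and trains. A *train* has a departure station, an arrival station, a departure time of day, a positive duration, and a set of operating days. A train on one of these days is a *trip*. Each ordered pair of stations has a deadhead duration $\delta(s,s')\in[0,\infty]$ and a deadhead cost $\gamma(s,s')\ge0$, both zero for $s=s'$. The timetable is *without deadheads* if $\delta(s,s')=\infty$ for all $s\ne s'$.

**Definition 2.2 (Plan, Cost).** Let trip $u$ end at $s$ and trip $v$ start at $s'$, with $\delta(s,s')<\infty$. The *length* of the arc $(u,v)$ is the least number that is at least $\delta(s,s')$ and congruent modulo $d$ to the departure time of $v$ minus the arrival time of $u$. A *plan* is a set of arcs that enters and leaves every trip once. Its *fleet size* is the sum of all trip durations and arc lengths, divided by $d$. Its *cost* is a given $\alpha>0$ times the fleet size, plus the deadhead costs of its arcs.

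We only consider timetables that have a plan.

**Definition 2.3 (Regularity, Size).** Two arcs are *regular* if one arises from the other by shifting both trips by the same number of days. A *hyperarc* is a nonempty set of mutually regular arcs. The *size* of a plan is the least number of hyperarcs into which it can be partitioned.

**Problem 2.4 (Guaranteed Regularity).** Determine the following numbers for timetables with period $d$ and at most $n$ trains.

- $H(n,d,m)$ is the least number such that every timetable with at most $m$ stations has a minimum cost plan of at most this size.
- $H_r(n,d)$ is the least number such that every timetable without deadheads has a plan of at most this size whose fleet exceeds the minimum by at most the integer $r\ge0$.

Most of the work takes place at a single station.

**Definition 2.5 (Yard).** A *yard* has $p$ arrival trains and $q$ departure trains. Each has a time of day and a possibly empty set of days, giving $N$ arrivals and $N$ departures in total. A *turn* is a pair $(a,b)$ of an arrival and a departure. Its *wait* is the time in $[0,d)$ from $a$ to $b$. An *assignment* is a set of turns that uses every arrival and departure once. Its *excess* is its total wait minus the least possible total wait, divided by $d$. It is *optimal* if its excess is zero. Regularity and size are defined as above. We write
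$$W:=\sqrt{pqd}.$$

**Lemma 2.6.** *Every plan defines one yard per station with the following property. Any choice of assignments in these yards yields a plan with the same deadhead cost. Its size is the sum of their sizes, and its fleet size is a constant plus the sum of their excesses. Without deadheads, all plans arise in this way.*

*Proof.* The arrivals of the yard at $s$ are the trips ending at $s$. Its departures are their successors in the given plan, where a train starting at $s'$ is moved earlier by $\delta(s,s')$. After reassignment, every trip still receives its vehicle from the same station. The length of its ingoing arc is therefore a fixed deadhead duration plus the wait of the turn. Without deadheads, the yards do not depend on the given plan. □

We may assume that the $p+q$ times of day in a yard are distinct. Indeed, moving arrival trains slightly earlier and departure trains slightly later adds the same constant to the total wait of every assignment.

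The *inventory* of an assignment at time $x$ is the number of its turns $(a,b)$ whose circular interval $(a,b]$ contains $x$. Its integral is the total wait. It rises by one after each arrival and falls by one after each departure, so any two inventories differ by a constant integer.

Cut the circle between events, at a point of minimum inventory. The arrivals $a_1<\dots<a_N$ and departures $b_1<\dots<b_N$ then satisfy $a_i<b_i$. The turns $(a_i,b_i)$ form the *first-in-first-out (FIFO) assignment*. Its inventory $h$ vanishes at the cut, so it is optimal. An assignment of excess $r$ has inventory $h+r$. In particular, an assignment is optimal if and only if its inventory vanishes somewhere.

**Definition 2.7 (Slot, Type).** Unroll the circle to the real line. The *slots* are the times at which the departure trains would leave if they all ran daily. For an arrival $a$ and a departure $b>a$, let $|(a,b]|\ge1$ be the number of slots in $(a,b]$. The *type* of $(a,b]$ consists of this number and the train of $a$.

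There are $qd$ slots per period and at most $p$ types with a given number of slots. Intervals of the same type differ by a shift of whole days, so their turns are regular.

## 3 Assignments of Small Size

Two vehicles that wait at the same time can exchange their departures at no cost. We show that many such exchanges produce turns of one type.

A *chain* is a family of intervals $I_i=(a_i,b_i]$, $i=1,\dots,k$, from arrivals to departures, in which both the $a_i$ and the $b_i$ increase strictly. An ordered pair $(i,j)$, possibly with $i=j$, is *close* if $I_i\cap I_j\neq\emptyset$. In this case we put $I_{ij}:=(a_i,b_j]$. Let $\deg(i)$ be the number of close pairs $(i,j)$, and let $\kappa:=\sum_i1/\deg(i)$. This is the sum known from the Caro–Wei bound.

**Lemma 3.1.** *If a chain of $k\ge1$ intervals covers at most $Q$ slots and $\Delta\ge0$, then*
$$\sum_{(i,j)\text{ close}}\frac1{|I_{ij}|+\Delta}\ \ge\ \frac{k^2}{Q+\Delta\kappa}.$$

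*Proof.* For a close pair with $i<j$ we have $I_{ij}=I_i\cup I_j$ and $I_{ji}=I_i\cap I_j$. By convexity,
$$\frac1{|I_{ij}|+\Delta}+\frac1{|I_{ji}|+\Delta}\ge\frac1{|I_i|+\Delta}+\frac1{|I_j|+\Delta}.$$
The sum in the lemma is thus at least $\sum_i\deg(i)/(|I_i|+\Delta)$.

If a slot lies in exactly $\ell$ intervals, each of them has degree at least $\ell$. Every slot therefore contributes at most one to $\sum_i|I_i|/\deg(i)$. Hence $\sum_i(|I_i|+\Delta)/\deg(i)\le Q+\Delta\kappa$, and the Cauchy–Schwarz inequality finishes the proof. □

**Lemma 3.2.** *Under the same assumptions, there are at least*
$$\frac{k^2}{3p\,(Q+\Delta\kappa)\sum_{\ell=1}^{Q}(\ell+\Delta)^{-1}}$$
*close pairs $(i,j)$, no two sharing an index, whose intervals $I_{ij}$ have the same type.*

*Proof.* Suppose that the most frequent type occurs for $\theta$ close pairs. The sum in Lemma 3.1 is at most $\theta p\sum_{\ell=1}^Q(\ell+\Delta)^{-1}$. An interval is determined by its type and either endpoint. So each of the $\theta$ pairs shares an index with at most two others, and a greedy choice retains at least $\theta/3$ of them. □

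To *exchange* a close pair means to replace $I_i,I_j$ by $I_{ij},I_{ji}$, which does nothing if $i=j$. This preserves the total length. The pairs of Lemma 3.2 can be exchanged simultaneously.

**Theorem 3.3.** *Every yard has an optimal assignment of size at most $W\sqrt{12(1+\ln(qd))}$.*

*Proof.* Let $G:=3W^2(1+\ln(qd))$ and
$$\varphi(N):=\int_0^N\min\{1,G/y^2\}\,dy\le2\sqrt G.$$
We prove the bound $\varphi(N)$ by induction on $N$, the case $N=0$ being clear. Apply Lemma 3.2 to the FIFO intervals with $Q=qd$ and $\Delta=0$. The exchanges give an optimal assignment with $f\ge\max\{1,N^2/G\}$ mutually regular turns.

Keep these turns, and replace the others by an optimal assignment of the remaining events that has size at most $\varphi(N-f)$. The result is optimal. It has the claimed size because $\varphi(N)-\varphi(N-f)\ge f\min\{1,G/N^2\}\ge1$. □

Spare vehicles make more intervals overlap. This decreases $\kappa$ and allows a positive $\Delta$.

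**Theorem 3.4.** *For every integer $r\ge0$, every yard has an assignment of excess at most $r$ and size $O\big(W\sqrt{\ln(2+W/(r+1))}\big)$.*

*Proof.* We work in rounds. Consider a round with $N$ remaining arrivals and an integer budget $0\le\rho<N$. Number the remaining events as in their FIFO assignment, put $b_{N+i}:=b_i+d$, and take the chain
$$I_i:=(a_i,b_{i+\rho}],\qquad i=1,\dots,N.$$
Its total length is the least total wait plus $\rho d$, and it covers at most $Q:=2qd$ slots. Any $\rho+1$ consecutive intervals intersect pairwise. Every subchain therefore has $\kappa\le K:=\lceil N/(\rho+1)\rceil$. With $\Delta:=Q/K$ we have $\sum_{\ell=1}^Q(\ell+\Delta)^{-1}\le\ln(1+K)$.

Apply Lemma 3.2 repeatedly to the subchain of intervals not yet touched. Each time, exchange the pairs, fix the turns $I_{ij}$, and set the turns $I_{ji}$ with $j\ne i$ aside. While fewer than $N/4$ turns are fixed, more than $N/2$ intervals are untouched. The next step then fixes at least $N^2/(48W^2\ln(1+K))$ mutually regular turns. The round ends once at least $N/4$ turns are fixed. Since $N\le W^2$, they form at most
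$$\big\lceil12W^2\ln(1+K)/N\big\rceil\le14W^2\ln(1+K)/N\tag{1}$$
hyperarcs.

The wait of a turn is at most the length of its interval. So the fixed turns, together with an optimal assignment of the other events, have excess at most $\rho$. Consequently, the final excess is at most the sum of the budgets.

Let $\Lambda:=1+\ln(1+W/(r+1))$ and $M:=W\sqrt\Lambda$. As long as $x:=N/M>1$, perform a round with
$$\rho:=\min\{N-1,\lfloor r/(4x)\rfloor\}.$$
Then assign the at most $M$ remaining arrivals optimally. If the rounds are numbered $j=0,1,\dots$ from the last one backwards, round $j$ has $x\ge(4/3)^j$. The budgets therefore sum to at most $r$.

In every round, $K=1$ or $\rho+1\ge(r+1)/(8x)$. In both cases,
$$1+K\le8x^2\sqrt\Lambda\,\big(1+W/(r+1)\big),$$
so $\ln(1+K)\le\Lambda(3+2\ln x)$. By (1), the round creates at most $14M(3+2\ln x)/x$ hyperarcs. This expression decreases for $x\ge1$, and its sum over $x=(4/3)^j$ is $O(M)$. □

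Call a yard *rigid* if none of its optimal assignments contains two regular turns. For rigid yards, Lemma 3.1 gives the right leading constant.

**Theorem 3.5.** *A rigid yard has at most $W\big(3+\sqrt{1+\ln W}\big)$ arrivals.*

*Proof.* Call a FIFO interval *thin* if it contains a point with $h=1$. Among three intervals with a common point, one is covered by the other two. So each slot lies in at most two thin intervals. By rigidity, the thin intervals have distinct types. If there are $t$ of them, then
$$\frac{t^2}{2p}\le\sum_{i=1}^t\lceil i/p\rceil\le2qd,$$
and thus $t\le2W$. Remove them from the chain.

Suppose that two distinct close pairs of the remaining chain give intervals $J,J'$ of the same type. These have different arrivals and different departures, and $h\ge2$ on both. Hence $h-\mathbf 1_J-\mathbf 1_{J'}\ge0$. This function counts the arrivals minus the departures since the cut, without the four endpoints of $J$ and $J'$. All other events of the yard can therefore be matched without crossing the cut. Adding $J$ and $J'$ gives an optimal assignment with two regular turns, a contradiction.

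So every type occurs for at most one close pair. At most $W$ close pairs have $|I_{ij}|\le W/p$. Remove $I_i$ for each of them. If $k\ge1$ intervals remain, Lemma 3.1 gives
$$\frac{k^2}{qd}\le p\sum_{W/p<\ell\le qd}\frac1\ell\le p(1+\ln W).$$
Since $N\le3W+k$, the theorem follows. □

## 4 Yards without Regular Turns

We start with an example for the standard week. It is based on the decomposition of the hypercube into matchings by direction, compare [7].

For $U\subseteq\{0,\dots,6\}$ let $\nu(U):=\sum_{i\in U}2^i$. There are two stations and no deadheads. For each three-element set $U$, a train reaches the first station $\nu(U)$ minutes after 8:00 on the days $i\notin U$. For each four-element set $V$, a train leaves it $\nu(V)$ minutes after 8:00 on the days $i\in V$.

On day $i$, group these trains by their elements larger than $i$. The groups occupy disjoint time spans. In each group the arrivals precede the departures, and $U\mapsto U\cup\{i\}$ shows that their numbers agree. Optimal assignments thus match within groups. Hence $U$ can turn into $V$ only on day $\max(U\triangle V)$.

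Let $V$ reach the second station $\nu(V)$ minutes before 20:00 on the day of its departure. Let $U$ leave that station $\nu(U-1)$ minutes before 20:00 on the day before its arrival, where $U-1$ is taken modulo 7. The same argument applies there. We obtain 70 trains, each running four days a week, for which every minimum fleet plan consists of 280 arcs, no two of them regular.

The general construction also separates turns by their time scale. Take $p=q=n$ and *positions* $0,\dots,nd-1$. An arrival at position $x$ occurs at time $x/n$, and a departure at position $y$ at time $(y+\frac12)/n$. The trains correspond to the residues modulo $n$.

**Definition 4.1 (Block, Pattern).** A *block* of *width* $w$ is a pair $(X,Y)$ of sets of $w$ arrival and $w$ departure positions with $\max X\le\min Y$. A *pattern* is a family of blocks with disjoint ranges $[\min X,\max Y]$, such that no two distinct pairs in the union of the sets $X\times Y$ differ by an integer multiple of $(n,n)$.

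**Lemma 4.2.** *In the yard of a pattern, every assignment of excess at most $r$ has size at least $\sum\max\{w-r,0\}$, summed over the blocks. In particular, the yard is rigid.*

*Proof.* Just after each block we have $h=0$, so the inventory is at most $r$. At least $w-r$ arrivals of the block are therefore matched inside it. By the definition of a pattern, no two turns inside blocks are regular. □

Fix integers $E\ge1$ and $B\ge2$. Let $z_0:=1$ and $z_{i+1}:=\lceil(1+1/E)z_i\rceil$.

**Lemma 4.3.** *There are families of blocks, called stages, each occupying at most $(E+1)B^2$ whole days, as follows.*

1. *For each $v=z_i\le n$, a fine stage has blocks of width $\lfloor n/v\rfloor$ and $(B-1)v\lfloor n/v\rfloor$ arrivals.*
2. *For each $t=z_i$ with $2\le t<B$, a coarse stage has blocks of width $tn$ and at least $(B-t)n$ arrivals.*

*Any distinct stages, placed one after another within the period, form a pattern.*

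*Proof.* Put $K:=EB$. Give a fine stage the scale $\lambda=1/v$ and a coarse stage the scale $\lambda=t$. We make each stage a pattern whose pairs $(x,y)$ satisfy
$$K\lambda n<y-x<(K+B)\lambda n.\tag{2}$$
Distinct scales differ by a factor of at least $1+1/E=(K+B)/K$. The ranges (2) are therefore disjoint, which gives the last assertion.

*Fine stage.* Let the cell $C_c$ consist of the first $\lfloor n/v\rfloor$ integers in $[cn/v,(c+1)n/v)$. Then $C_{c+v}=C_c+n$. For each $k=K+1,\dots,K+B-1$, reserve $k+2$ new days and number their cells from zero. With $g:=\gcd(k+1,v)$, take the blocks
$$(C_{c_i},C_{c_i+k}),\qquad c_i:=i(k+1)+\lfloor ig/v\rfloor,\qquad i=0,\dots,v-1.$$
Their ranges are disjoint because $c_{i+1}>c_i+k$. They fit because $c_{v-1}+k=v(k+1)+g-2<v(k+2)$.

Write $i=uv/g+e$ with $0\le u<g$ and $0\le e<v/g$. Then $c_i\equiv e(k+1)+u\pmod v$, and $e(k+1)$ runs through the multiples of $g$ modulo $v$. So the $c_i$ are distinct modulo $v$.

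Two pairs that differ by a multiple of $(n,n)$ have the same $k$ and congruent $c_i$. They lie in the same block, and they coincide because a cell consists of at most $n$ consecutive positions. Condition (2) follows from $(k-1)n/v<y-x<(k+1)n/v$. The stage takes at most $(B-1)(K+B+1)\le(E+1)B^2$ days.

*Coarse stage.* For each $j=0,\dots,\lfloor(B-1)/t\rfloor-1$, reserve $(K+B)t$ new days, numbered from zero, for one block. Let $X$ contain all positions on the days $0,\dots,t-1$. Let $Y$ contain all positions on the days $(K+jt+u)t$ for $u=1,\dots,t$.

Over the whole stage, the differences between a departure day and an arrival day of the same block are distinct and lie in $[Kt+1,(K+B-1)t]$. This gives the pattern property and (2). The stage has $\lfloor(B-1)/t\rfloor tn\ge(B-t)n$ arrivals and takes at most $B(K+B)=(E+1)B^2$ days. □

**Theorem 4.4.** *As $d/\ln(2n)\to\infty$, the largest number of arrivals in a rigid yard with $p=q=n$ is*
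$$(1+o(1))\,n\sqrt{d\ln(n\sqrt d)}.$$

*Proof.* Let $L:=\ln(n\sqrt d)$. Then $L\to\infty$ and $d/L\to\infty$. The upper bound follows from Theorem 3.5.

For the lower bound, fix $E\ge2$ and put $B:=\lfloor\sqrt{d/(E(E+1)L)}\rfloor$. Then $B\to\infty$, and any $\lfloor EL\rfloor$ stages fit into the period. Use only stages with $v\le n/E$ or $t\le B/E$. Each has at least $(1-1/E)(B-1)n$ arrivals.

From $z_{i+1}+E\le(1+1/E)(z_i+E)$ we get $z_i\le(E+1)\exp(i/E)$. The number of such stages is thus at least $E\ln(nB)-O_E(1)=(1-o(1))EL$. Lemmas 4.2 and 4.3 give a rigid yard with at least
$$(1-o(1))\Big(1-\frac1E\Big)\sqrt{\frac E{E+1}}\;n\sqrt{dL}$$
arrivals. Since $E$ is arbitrary, the theorem follows. □

**Theorem 4.5.** *Let $n$ be a power of two, $d\ge1$, and $r\ge0$. There is a yard with $p=q=n$ in which every assignment of excess at most $r$ has size*
$$\Omega\Big(n\min\Big\{d,\sqrt{d\ln\big(2+n\sqrt d/(r+1)\big)}\Big\}\Big).$$
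*For $r=0$, it can be chosen as the yard of a pattern.*

*Proof.* Let $L:=\log_2(n\sqrt d/(r+1))$, and first assume $L\ge16$ and $d\ge8$. Put $R:=\min\{\lfloor L/2\rfloor,\lfloor d/8\rfloor\}$ and $E:=1$. Let $B$ be the largest power of two with $2RB^2\le d$. Then $B\ge2$ and $B>\sqrt{d/(8R)}$.

Lemma 4.3 provides one stage for each of the widths $1,2,4,\dots,nB/2$. Each has at least $Bn/2$ arrivals and takes at most $2B^2$ days. The number of these widths that are at least $2(r+1)$ is at least
$$\log_2\frac{nB}{r+1}-2\ge L-\tfrac12\log_2(4L)-2\ge R.$$
Take $R$ such stages. By Lemma 4.2, the size is at least $RBn/4\ge n\sqrt{Rd/128}$, as required.

If $L<16$ or $d<8$, a bound of $\Omega(n\sqrt d)$ suffices. With $t:=\lfloor\sqrt d\rfloor$, run all arrival trains on the days $0,\dots,t-1$ and all departure trains on the days $t-1,2t-1,\dots,t^2-1$. The day differences are distinct modulo $d$, so every assignment has size $tn$. If $r=0$ in this case, then $d<2^{32}$, and the pattern of the blocks $(\{x\},\{x\})$, $0\le x<n$, suffices. □

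## 5 Results for Regular Vehicle Rotation Planning

We now return to Problem 2.4.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for $2\le m\le n$ and $d\ge1$,*
$$c\,n\min\Big\{d,\sqrt{md\ln(2+nd/m^2)}\Big\}\le H(n,d,m)\le n\min\Big\{d,\sqrt{12md(1+\ln(nd))}\Big\}.$$
*A minimum cost plan within the upper bound can be found in time polynomial in $d$ and the input length. The lower bound holds for every $\alpha>0$, even if $\delta$ and $\gamma$ are Euclidean distances in the plane.*

*Proof.* *Upper bound.* There are at most $nd$ trips. For the other bound, compute a minimum cost plan by solving an assignment problem, and apply Theorem 3.3 to its yards. By Lemma 2.6, the cost does not increase. The yards satisfy $q_s\le n$ and $\sum_sp_s\le n$, so $\sum_sW_s\le n\sqrt{md}$ by the Cauchy–Schwarz inequality. The proof of Theorem 3.3 only sorts events, counts types, and selects pairs greedily.

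*Lower bound.* Let $\mu:=\max\{1,\min\{d,\lfloor m/3\rfloor\}\}$ and $d':=\lfloor d/\mu\rfloor$. Let $n'$ be the largest power of two not exceeding $n/(3\mu-1)$. Take the pattern of Theorem 4.5 for $n'$, $d'$, and $r=0$, and let $N'$ be its number of arrivals.

Place stations $S_i=(\eta i,0)$ for $1\le i\le\mu$ and $T_j=(\eta j,\eta)$ for $1\le j\le2\mu-1$, and add a hub $Z$. If $\mu=1$, let $T_1=S_1$ instead. There are $n'$ trains from $Z$ to each $S_i$ and $n'$ trains from each $T_j$ to $Z$, with arbitrary durations. This uses at most $m$ stations and $n$ trains.

Divide the first $\mu d'$ days into epochs $e=0,\dots,\mu-1$ of $d'$ days. In epoch $e$, the arrivals at every $S_i$ copy those of the pattern. The departures at each of $T_{1+e},\dots,T_{\mu+e}$ copy its departures.

Choose $\eta>0$ so small that every distance from an $S_i$ to a $T_j$ is below both $1/(2n')$ and $\alpha/(nd)$. The lengths of the arcs between these stations are then just the cyclic time differences, and their total deadhead cost in any plan is less than $\alpha$.

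There are plans without deadheads to or from $Z$. Apart from the constant contribution of the trip durations, they cost at most $\alpha(nd+1)$. Place $Z$ farther than this from all other stations. Then a minimum cost plan matches the arrivals at the $S_i$ to the departures at the $T_j$.

The $\mu$ simultaneous copies of a block of width $w$ form a group of $\mu w$ arrivals followed by $\mu w$ departures. By the inventory argument of Section 2, all matchings that stay within these groups need the same fleet, and any other needs at least one more vehicle. A minimum cost plan therefore stays within the groups.

Inside a group, it minimizes the deadhead cost. The cost $\eta\sqrt{1+(i-j)^2}$ is strictly convex in $i-j$. So the plan cannot use both $S_i\to T_j$ and $S_{i'}\to T_{j'}$ in one group with $i<i'$ and $j>j'$. Consequently, in epoch $e$ all vehicles from $S_i$ go to $T_{i+e}$.

Arcs with different $(i,e)$ join different pairs of trains. Arcs with the same $(i,e)$ are not regular, by the pattern property. Since $n'\ge n/(6\mu)$ and $d'\ge d/(2\mu)$, the size is at least
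$$\mu^2N'=\Omega\Big(n\min\Big\{d,\sqrt{\mu d\ln(2+nd/\mu^2)}\Big\}\Big).$$
For $\mu=d$ this is $\Omega(nd)$. Otherwise $m/5\le\mu\le m$, and the claim follows as well. □

For $d\le m$, both bounds have order $nd$. For $d>m$ and $m\le n^{1-\varepsilon}$, we have $nd/m^2\ge n^\varepsilon$, and hence $\ln(nd)\le(1+2/\varepsilon)\ln(nd/m^2)$. The bounds therefore agree up to a factor depending only on $\varepsilon$.

**Theorem 5.2.** *For all $n\ge2$, $d\ge1$, and $r\ge0$, with absolute implied constants,*
$$H_r(n,d)=\Theta\Big(n\min\Big\{d,\sqrt{d\ln\big(2+n\sqrt d/(r+1)\big)}\Big\}\Big).$$
*Two stations suffice for the lower bound.*

*Proof.* Without deadheads, $\sum_sp_s\le n$ and $\sum_sq_s\le n$, so $\sum_sW_s\le n\sqrt d$. Allow the excess $r_s:=\lfloor rW_s/(n\sqrt d)\rfloor$ at station $s$. Then $\sum_sr_s\le r$ and $W_s/(r_s+1)\le2n\sqrt d/(r+1)$. Theorem 3.4, Lemma 2.6, and the trivial bound $nd$ give the upper bound.

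For the lower bound, apply Theorem 4.5 with the largest power of two not exceeding $n/2$. Put this yard at one station, and let its trains come from and go to a second station. By Lemma 2.6, a plan with at most $r$ spare vehicles has excess at most $r$ at the first station. □

Theorem 5.1 also bounds the gap of the LP relaxation of the hyperassignment problem in [2]. That relaxation gives nonnegative weights to the hyperarcs so that every trip is entered and left with total weight one. Charge each arc its deadhead cost plus $\alpha/d$ times the sum of its length and the duration of its first trip.

**Corollary 5.3.** *Let $2\le m\le n$ and $\beta\ge0$. Suppose that a hyperarc of $k$ arcs costs the sum of their costs minus a bonus $\beta(k-1)$. Then one can find, in time polynomial in $d$ and the input length, a hyperassignment whose cost exceeds the LP bound by at most $\beta n\sqrt{12md(1+\ln(nd))}$.*

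*Proof.* Let $c^*$ be the minimum cost of a plan and $N$ the number of trips. Splitting the hyperarcs of an LP solution into arcs gives a fractional assignment, which costs at least $c^*$. The total bonus is at most $\beta N$, so the LP bound is at least $c^*-\beta N$. A minimum cost plan of size $\sigma$ gives a hyperassignment of cost $c^*-\beta N+\beta\sigma$. Now apply Theorem 5.1. □

Two points remain open. We have an exact leading constant only for the threshold in Theorem 4.4, not for $H$ or $H_r$. Also, the logarithms in Theorem 5.1 can differ by more than a constant factor when both $n$ and $d$ are $m^{1+o(1)}$.

## References

[1] Amberg, B.: Ressourceneinsatzplanung im öffentlichen Personennahverkehr: Ähnlichkeitsaspekte in der fahrplanübergreifenden Optimierung. Dissertation, Universität Paderborn (2014)

[2] Borndörfer, R., Heismann, O.: Minimum cost hyperassignments with applications to ICE/IC rotation planning. ZIB-Report 11-46 (2011)

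[3] Borndörfer, R., Heismann, O.: The hypergraph assignment problem. Discrete Optimization 15, 15–25 (2015)

[4] Borndörfer, R., Karbstein, M., Liebchen, C., Lindner, N.: A simple way to compute the number of vehicles that are required to operate a periodic timetable. ATMOS 2018, OASIcs 65, 16:1–16:15 (2018)

[5] Coppersmith, D., Elkin, M.: Sparse sourcewise and pairwise distance preservers. SIAM Journal on Discrete Mathematics 20 (2006)

[6] Erdős, P., Turán, P.: On a problem of Sidon in additive number theory, and on some related problems. Journal of the London Mathematical Society 16 (1941)

[7] Fox, J., Huang, H., Sudakov, B.: On graphs decomposable into induced matchings of linear sizes. Bulletin of the London Mathematical Society 49 (2017)

[8] Gertsbach, I., Gurevich, Y.: Constructing an optimal fleet for a transportation schedule. Transportation Science 11 (1977)

[9] Goel, A., Kapralov, M., Khanna, S.: On the communication and streaming complexity of maximum bipartite matching. Proceedings of SODA (2012)

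[10] Grimm, B., Borndörfer, R., Reuther, M., Schlechte, T., Schade, S.: Regularity patterns for rolling stock rotation optimization. 8th International Conference on Applied Operational Research, 28–32 (2016)

[11] Orlin, J. B.: Minimizing the number of vehicles to meet a fixed periodic schedule: An application of periodic posets. Operations Research 30 (1982)
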